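# How Accurate Can Inference on Optimal Profit Be? Sharp Exponents for Bias and Coverage under Posted Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonçalves and Furtado (2024) propose estimating a monopolist's optimal profit from a sample of consumer types and bootstrapping the estimate. We determine how far the accuracy of such inference can be improved in the environment of their simulations, which has linear utility and zero cost. Even with uniform types, their bootstrap's lower confidence bound undercovers by an amount of order $n^{-1/6}$. Suppose that the density is $\beta$-Hölder, $\beta\ge1$, and that profit falls at least quadratically away from the optimal price. Let $\gamma=(2\beta^2-1)/(4\beta+2)$. Up to logarithmic factors, the smallest worst-case bias of an estimator with values in $[0,1]$ is $n^{-1/2-\gamma}$. Among first-order efficient procedures, the smallest worst-case absolute coverage error is $n^{-\gamma}$ for lower confidence bounds and $n^{-2\gamma}$ for intervals. The classical orders of accuracy are therefore attainable when $\beta$ is above the golden ratio, and unattainable when it is below.

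**Keywords:** Monopoly pricing; Minimax lower bounds; Coverage error; Bias correction; Bootstrap.

**JEL Classifications:** C12; C14; D42.

## 1. Introduction

A firm deciding whether to enter a market may want a profit figure that it can exceed, with 95% confidence, once it prices optimally. If the price were fixed in advance, this would be a binomial problem, with an unbiased estimator and exact randomized confidence bounds. But the optimal price must itself be learned.

Gonçalves and Furtado (2024), henceforth GF, propose computing the optimal profit under the empirical distribution and bootstrapping it. When the optimal price is unique, learning it has no first-order effect, and their simulated intervals have close to nominal coverage. This paper asks how accurate their method is beyond first order, and how accurate any method can be.

We work in the posted-price environment of their simulations. We assume that the density of types is $\beta$-Hölder for a known $\beta\geq 1$, and that profit falls at least quadratically away from the optimal price. Ties between prices, the familiar obstacle to inference on an optimum, are thus excluded.

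We first show that the bootstrap is less accurate than the simulations suggest. With uniform types, its lower confidence bound undercovers by an explicit multiple of $n^{-1/6}$. This term cancels in two-sided intervals.

Our main contribution is to find the best possible accuracy. Call a confidence procedure *efficient* if it agrees to first order with the normal procedure of an analyst who knows the optimal price. We prove lower bounds on the bias of every $[0,1]$-valued estimator and on the coverage error of every efficient procedure. We then construct procedures that attain them. The table gives the resulting worst-case orders, up to logarithmic factors.

| Smoothness | Bias | Coverage error, lower confidence bound | Coverage error, interval |
|---|---|---|---|
| any $\beta\ge1$ | $n^{-\frac{\beta(\beta+1)}{2\beta+1}}$ | $n^{-\frac{2\beta^2-1}{4\beta+2}}$ | $n^{-\frac{2\beta^2-1}{2\beta+1}}$ |
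| $\beta=1$ | $n^{-2/3}$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $\beta=(1+\sqrt5)/2$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1}$ |
| $\beta=2$ | $n^{-6/5}$ | $n^{-7/10}$ | $n^{-7/5}$ |

With Lipschitz densities, no efficient lower confidence bound improves on the exponent $1/6$. With any additional Hölder smoothness, the bootstrap is beaten by a power of $n$. The orders familiar from smooth functions of sample means (Hall 1992) are reached at the golden ratio.

The exponent has a simple origin. The sample locates the optimal price only to within $\delta=n^{-\beta/(2\beta+1)}$. The profit curve may have a bump of width slightly below $\delta$ and height nearly $\delta^{\beta+1}$, and optimal profit rises by this height when the optimal price sits on the bump. The expectation of a bounded statistic varies too smoothly to follow that rise, even if the analyst knows where the bump is.

### 1.1. Related Literature

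Work on pricing from samples mostly studies the profit lost by the chosen price (Huang, Mansour and Roughgarden 2018; Hanneke, Kalavasis, Moran and Velegkas 2026). The closest setting is that of Xie, Zhu and Shishkin (2023). They show that the minimax loss from a posted price has order $n^{-2/3}$ under a Lipschitz density and strongly concave revenue. Such bounds do not settle our question, because the loss can be estimated and added back, as we do in Section 5.

First-order inference on optimal values is treated by Shapiro (1991), Luedtke and van der Laan (2016), Fang and Santos (2019) and Namkoong (2026), among others. Hirano and Porter (2012) rule out locally unbiased estimation at points where a parameter is not differentiable. Their result does not apply here, since optimal profit is differentiable along smooth paths in our class.

Empirical optimal profit is the same statistic as the strength per fibre of a bundle in Daniels (1945). Its $n^{-2/3}$ bias, and the resulting $n^{-1/6}$ error in the normal approximation, are known from that literature (Barbour 1981; Smith 1982; Daniels and Skyrme 1985). Proposition 1 combines those ideas with the failure of the bootstrap at the cube-root scale (Abrevaya and Huang 2005). These papers study particular statistics. We know of no earlier result on the best accuracy attainable by arbitrary procedures in this problem.

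We borrow several tools. Worst-case coverage error is the criterion of Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022). The use of analytic power functions to study exact tests is classical (Linnik 1968), and Shimodaira (2008) studies approximately unbiased tests of nonsmooth hypotheses. Our interpolation step is a relative of the polynomial approximation arguments of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our estimator truncates products of estimates across resolutions, as in Robins, Li, Mukherjee, Tchetgen Tchetgen and van der Vaart (2017). Our calibration is a randomized version of cumulant correction (Hall 1992).

Section 2 gives the model and Section 3 examines the bootstrap. Section 4 contains the lower bounds, Section 5 attains them, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Setup

A consumer of type $\theta\in[0,1]$ values quantity $x\in[0,1]$ at $\theta x$, and production is costless. A posted price is then an optimal mechanism. Under a type distribution $F$, profit and optimal profit are
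$$\pi(p,F):=p\,\mathbb P_F(\theta\ge p),\qquad \Pi(F):=\max_{p\in[0,1]}\pi(p,F).$$
The firm observes $n$ independent draws $S^n=(\theta_1,\dots,\theta_n)$ from $F$, with empirical distribution $\hat F$.

For $\beta\ge1$ and $D:=\lceil\beta\rceil$, define the Hölder norm
$$\|f\|_{C^\beta}:=\max_{0\le d<D}\|f^{(d)}\|_\infty+\sup_{x\ne y}\frac{|f^{(D-1)}(x)-f^{(D-1)}(y)|}{|x-y|^{\beta-D+1}}.$$
Fix $L>1$ and $\kappa\in(0,1)$. Let $\mathcal F_\beta$ contain the distributions on $[0,1]$ that have a density $f$ with $\|f\|_{C^\beta}\le L$ and a price $p_F$ such that
$$\Pi(F)-\pi(p,F)\ge\kappa(p-p_F)^2\quad\text{for all }p\in[0,1].\tag{1}$$
Write $\sigma_F^2:=p_F^2F(p_F)(1-F(p_F))$. The uniform distribution $U$ belongs to every $\mathcal F_\beta$, with $p_U=1/2$ and $\Pi(U)=\sigma_U=1/4$.

Fix $\alpha\in(0,1)$. The *coverage error* of a confidence set $I_n$ is
$$\mathrm{CE}(I_n):=\sup_{F\in\mathcal F_\beta}\big|\mathbb P_F(\Pi(F)\in I_n)-(1-\alpha)\big|.$$
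It counts overcoverage as well as undercoverage. All procedures may be randomized.

Coverage alone is not a sufficient criterion: reporting $\mathbb R$ with probability $1-\alpha$, and the empty set otherwise, has no error. Let $\Phi$, $\varphi$ and $z_a$ denote the standard normal distribution function, density and $a$-quantile.

**Definition 1.** A lower confidence bound $I_n=[\ell_n,\infty)$ is *efficient at $F$* if, under $F$,
$$\ell_n=\pi(p_F,\hat F)-z_{1-\alpha}\,\sigma_F/\sqrt n+o_p(n^{-1/2}).$$
An interval is *efficient at $F$* if its endpoints are $\pi(p_F,\hat F)\pm z_{1-\alpha/2}\,\sigma_F/\sqrt n+o_p(n^{-1/2})$.

Throughout,
$$h:=n^{-1/(2\beta+1)},\qquad \delta:=h^\beta,\qquad \gamma:=\frac{2\beta^2-1}{4\beta+2}.$$
Thus $nh\delta^2=1$, $\ \delta\le n^{-1/3}\le h$, and $\sqrt n\,\delta^{\beta+1}=n^{-\gamma}$.

Constants $C$ may change from line to line and never depend on $n$ or on $F\in\mathcal F_\beta$. We write $\tilde O(b_n)$ for a quantity bounded in absolute value by $Cb_n(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in $F$.

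## 3. The Bootstrap for Optimal Profit

Let $\hat F_B$ be the empirical distribution of $n$ draws with replacement from $S^n$. Let $\hat c$ be the $(1-\alpha)$-quantile of $\Pi(\hat F_B)-\Pi(\hat F)$ given $S^n$. The centred bootstrap of GF gives the lower confidence bound $\Pi(\hat F)-\hat c$.

**Proposition 1.** *Let $\mu:=\mathbb E\max_{u\in\mathbb R}\{W(u)-u^2\}$, where $W$ is a two-sided standard Brownian motion. Then*
$$\mathbb P_U\big(\Pi(\hat F)-\hat c\le\Pi(U)\big)=1-\alpha-(2^{5/3}-2^{4/3})\,\mu\,\varphi(z_{1-\alpha})\,n^{-1/6}+\tilde O(n^{-1/4}).$$

The proof is in Appendix A. Optimizing on the sample overstates profit by an amount proportional to the $2/3$ power of the noise variance. Resampling doubles this variance, so the bootstrap detects only a share $2^{2/3}-1\approx0.59$ of the overstatement.

Since $\mu\approx0.79$ (by rescaling the value in Janson, Louchard and Martin-Löf 2010), the leading error at $\alpha=0.05$ and $n=1{,}000$ is about 1.7 percentage points. Halving it takes 64 times as much data. Because $\varphi$ is even, the leading errors at the two ends of an equal-tailed interval cancel.

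We do not rely on GF's Theorem 2, which asserts that $\Pi$ is Fréchet differentiable in the supremum norm. That assertion fails at $U$. Moving the mass of $[1/2,1/2+\eta)$ to the point $1/2+\eta$ changes the distribution function by $\eta$ and leaves profit at price $1/2$ unchanged, yet it raises $\Pi$ by at least $\eta/2$. Proposition 1 shows that their bootstrap is nevertheless valid to first order at $U$.

## 4. Limits to Estimation and Inference

### 4.1. A Bump in the Profit Curve

Fix an integer $r\ge1$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to one on $[-1/2,1/2]$ and equal to zero outside $(-1,1)$. Set
$$k:=\lceil(\log n)^2\rceil,\qquad a_l:=\frac{\delta}{(2k)^{l+1}}\quad(l=1,\dots,r),\qquad \varepsilon:=\frac{a_r^{\beta+1}}{k}.$$
For large $n$,
$$n^{-\gamma}(\log n)^{-C}\le\sqrt n\,\varepsilon\le n^{-\gamma}.\tag{2}$$
With $u:=p-1/2$, define
$$\Gamma(u):=\varepsilon\sum_{l=1}^r\chi(u/a_l),\qquad \Delta_{t,s}(p):=2tu\,\chi(u/h)+(s-t^2)\chi(4u)+\Gamma(u).$$
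Let $F_{t,s}(p):=p-\Delta_{t,s}(p)/p$. Its profit curve is $p(1-p)+\Delta_{t,s}(p)$, so for large $n$,
$$\pi(p,F_{t,s})=\tfrac14+s-(u-t)^2+\Gamma(u)\qquad\text{when }|u|\le h/2.\tag{3}$$
The parameter $s$ sets the level of profit. The parameter $t$ moves the optimal price across the bump $\Gamma$, which has $r$ nested plateaus.

For a statistic $\psi:[0,1]^n\to[0,1]$, let
$$g(t,s):=\int\psi(\theta_1,\dots,\theta_n)\prod_{i=1}^nF'_{t,s}(\theta_i)\,d\theta_1\cdots d\theta_n.$$
This is a polynomial in $(t,s)$, so it is also defined for complex arguments. Finally, let $U_{n,x}$ be the distribution with profit curve $p(1-p)+xn^{-1/2}\chi(4u)$. For fixed real $x$ and large $n$, it lies in $\mathcal F_\beta$ and has optimal profit $1/4+x/\sqrt n$.

**Lemma 1.** *The following hold for large $n$, uniformly in $\psi$.*

*(i) If $t,s$ are real, $|t|\le ka_1$ and $|s|\le r\varepsilon$, then $F_{t,s}\in\mathcal F_\beta$. For such $s$, $1\le l\le r$ and integers $1\le|j|\le k$,*
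$$\Pi(F_{0,s})=\tfrac14+s+r\varepsilon,\qquad \Pi(F_{ja_l,s})=\tfrac14+s+(l-1)\varepsilon.$$

*(ii) $|g(t,s)|\le C\exp(Cn|s|^2)$ for all complex $t,s$ with $|t|\le\delta$.*

*(iii) For real $y$, real $|s|\le r\varepsilon$ and $1\le l\le r$,*
$$|g(0,s)-y|\le2\sqrt k\,\Big(\max_{1\le|j|\le k}|g(ja_l,s)-y|+C4^{-k}\Big).$$

*(iv) For each real $x$, $\ g(0,x/\sqrt n)-\mathbb E_{U_{n,x}}\psi\to0$.*

The proof is in Appendix B. Part (iii) is the key step: a statistic whose mean is nearly constant on both sides of a plateau has nearly the same mean at its centre. The remainder $4^{-k}$ is smaller than every power of $1/n$.

### 4.2. Bias

The profit of a fixed mechanism can be estimated without bias (GF, Proposition 3). For optimal profit, bias has a floor.

**Theorem 1.** *Let $\beta\ge1$. There is $C$ such that, for large $n$, every estimator $\hat\Pi$ with values in $[0,1]$ satisfies*
$$\sup_{F\in\mathcal F_\beta}|\mathbb E_F\hat\Pi-\Pi(F)|\ge n^{-1/2-\gamma}(\log n)^{-C}.$$

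*Proof.* Let $b$ be the supremum. Take $r=1$ and $\psi=\mathbb E[\hat\Pi\mid S^n]$. Lemma 1(i) gives $|g(ja_1,0)-1/4|\le b$ for $1\le|j|\le k$, and $g(0,0)\ge1/4+\varepsilon-b$. Part (iii) then gives $\varepsilon-b\le2\sqrt k\,(b+C4^{-k})$. Now use (2). ∎

### 4.3. Coverage

Say that confidence sets $I_n$ have *local acceptance function* $G$ if
$$\mathbb P_{U_{n,x}}(1/4\in I_n)\to G(x)\quad\text{for every }x\in\mathbb R.$$
Thus $1-G$ is the local power of the associated test of $\Pi(F)=1/4$. Each nonzero derivative of $G$ at zero imposes a floor on coverage error.

**Theorem 2.** *Let $\beta\ge1$.*

*(a) Suppose $I_n$ has local acceptance function $G$. Then $G$ extends to an entire function. If $G^{(r)}(0)\ne0$ for some $r\ge1$, there is $C$ such that, for large $n$,*
$$\mathrm{CE}(I_n)\ge n^{-r\gamma}(\log n)^{-C}.$$

*(b) This inequality holds with $r=1$ for every lower confidence bound that is efficient at $U$, and with $r=2$ for every interval that is efficient at $U$.*

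*Proof.* (a) Take $\psi=\mathbb P(1/4\in I_n\mid S^n)$ and $G_n(x):=g(0,x/\sqrt n)$. By Lemma 1(ii), the polynomials $G_n$ are locally uniformly bounded on $\mathbb C$. By (iv), they converge to $G$ on $\mathbb R$. Vitali's theorem shows that $G$ extends to an entire function and that $G_n^{(r)}\to G^{(r)}$ locally uniformly.

For $1\le l\le r$ and $s=-(l-1)\varepsilon$, each $F_{ja_l,s}$ with $1\le|j|\le k$ has optimal profit exactly $1/4$. So does $F_{0,-r\varepsilon}$. At all these points, $g$ is within $\mathrm{CE}(I_n)$ of $1-\alpha$. Applying (iii), we obtain
$$|g(0,-i\varepsilon)-(1-\alpha)|\le2\sqrt k\,\big(\mathrm{CE}(I_n)+C4^{-k}\big),\qquad i=0,\dots,r.$$
Take the $r$-th finite difference in $i$. For some $x_n\in[-r\sqrt n\,\varepsilon,0]$,
$$(\sqrt n\,\varepsilon)^r\,|G_n^{(r)}(x_n)|\le2^{r+1}\sqrt k\,\big(\mathrm{CE}(I_n)+C4^{-k}\big).$$
Since $x_n\to0$, we have $G_n^{(r)}(x_n)\to G^{(r)}(0)\neq0$. The claim follows from (2).

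(b) The density of $U_{n,x}$ is $1+O(n^{-1/2})$, so the sample likelihood ratio against $U$ has bounded second moment. The $o_p(n^{-1/2})$ terms in Definition 1 therefore remain negligible under $U_{n,x}$. Under these distributions, the binomial central limit theorem gives
$$4\sqrt n\,\big(\pi(1/2,\hat F)-1/4\big)\overset d\to N(4x,1).$$
For a lower confidence bound, $G(x)=\Phi(z_{1-\alpha}-4x)$, so $G'(0)\ne0$. For an interval, $G(x)=\Phi(z-4x)-\Phi(-z-4x)$ with $z=z_{1-\alpha/2}$, so $G''(0)=-32z\varphi(z)\ne0$. ∎

Efficiency is needed at only one distribution. Part (a) also applies to inefficient procedures. If $G$ is not constant, some derivative at zero is nonzero, so coverage error cannot decay faster than every power of $n$. All distributions used in the proofs have strictly concave profit curves and densities that converge to one in $C^\beta$.

## 5. Attaining the Limits

Set aside a bounded number of disjoint *blocks*, each with $m:=\lfloor n/\log n\rfloor$ observations. The remaining $n_0=n(1-o(1))$ observations form the main sample, with empirical distribution $\hat F_{\rm main}$.

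### 5.1. Estimating Forgone Profit

One block, the *pilot*, supplies a price $\hat p$. The main sample estimates $\pi(\hat p,F)$ without bias, but this falls short of $\Pi(F)$ by up to about $\delta^2$. Further blocks estimate the shortfall.

**Lemma 2.** *There are pilot statistics $\hat p,\hat\sigma$, and a statistic $\hat\rho$ based on the pilot and a bounded number of further blocks, with the following property. W.o.p. the pilot is* good*, meaning that:*

*(i) $\hat p-p_F=\tilde O(\delta)$ and $\hat\sigma^2=\hat p^2F(\hat p)(1-F(\hat p))+\tilde O(n^{-1/2})$;*

*(ii) $\mathbb E[\hat\rho\mid\text{pilot}]=\Pi(F)-\pi(\hat p,F)+\tilde O(\delta^{\beta+1})$;*

*(iii) $\mathbb E[|\hat\rho|^q\mid\text{pilot}]^{1/q}=\tilde O(\sqrt{\delta/n})$ for every fixed $q\ge2$.*

The proof, in Appendix C, approximates the shortfall by a polynomial in the derivatives of profit at $\hat p$. Estimating every factor at the finest resolution can be too noisy. We therefore limit the product of the resolutions used within each monomial.

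### 5.2. Calibration

Define
$$T:=\pi(\hat p,\hat F_{\rm main})+\hat\rho,\qquad \hat s:=\hat\sigma/\sqrt{n_0},\qquad Z:=\frac{T-\mathbb E[T\mid\text{pilot}]}{\hat s}.$$
A normal approximation to $Z$ is too crude when $\gamma$ is large. We add a small noise term designed to cancel the departure of $Z$ from normality.

**Lemma 3.** *There are known symmetric distribution functions $H_n\to\Phi$, with $0<H_n'\le1$ and $|H_n''|\le1$, such that the following holds for every $K$. From the pilot, a bounded number of further blocks and external randomization, one can generate $Y$ such that, conditionally on a good pilot and uniformly over such pilots and $F\in\mathcal F_\beta$,*
$$Y\overset p\to0\qquad\text{and}\qquad\sup_x|\mathbb P(Z+Y\le x)-H_n(x)|=O(n^{-K}).$$

The proof is in Appendix D. Take $K=2\gamma$ and put $T^*:=T+\hat sY$. If the pilot makes a step undefined, report zero. This does not happen for a good pilot and large $n$.

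**Theorem 3.** *Let $\beta\ge1$.*

*(a) The projection of $T$ onto $[0,1]$ has bias $\tilde O(n^{-1/2-\gamma})$, uniformly over $\mathcal F_\beta$.*

*(b) The lower confidence bound $T^*-\hat sH_n^{-1}(1-\alpha)$ is efficient at every $F\in\mathcal F_\beta$ and has coverage error $\tilde O(n^{-\gamma})$.*

*(c) The interval with endpoints $T^*\pm\hat sH_n^{-1}(1-\alpha/2)$ is efficient at every $F\in\mathcal F_\beta$ and has coverage error $\tilde O(n^{-2\gamma})$.*

*Proof.* Pilots that are not good contribute less than any power of $1/n$, so condition on a good pilot. Appendix C shows that $\Pi(F)$, $1-\Pi(F)$ and $\sigma_F$ are bounded away from zero on $\mathcal F_\beta$.

By Lemma 2, $\mathbb ET-\Pi(F)=\tilde O(\delta^{\beta+1})$, and $T-\Pi(F)$ is $\tilde O(n^{-1/2})$ in every $L^q$. Projection onto $[0,1]$ therefore changes the mean by less than any power of $1/n$. This proves (a).

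Next,
$$\frac{T^*-\Pi(F)}{\hat s}=b+Z+Y,$$
where $b=\tilde O(n^{-\gamma})$ is determined by $F$ and the pilot. Let $c$ be the relevant critical value. By Lemma 3, up to $O(n^{-2\gamma})$, the lower confidence bound covers with probability $H_n(c-b)=1-\alpha+O(|b|)$. Likewise, the interval covers with probability
$$H_n(c-b)+H_n(c+b)-1=1-\alpha+O(b^2).$$

For efficiency, $\pi(\hat p,\hat F_{\rm main})-\pi(p_F,\hat F_{\rm main})$ has conditional mean $\tilde O(\delta^2)$ and variance $\tilde O(\delta/n)$. It is thus $o_p(n^{-1/2})$, as are $\hat\rho$ and $\hat sY$. Unconditionally, $\pi(p_F,\hat F_{\rm main})-\pi(p_F,\hat F)$ has mean zero and variance $\sigma_F^2(1/n_0-1/n)=o(1/n)$. Finally, $\sqrt n\,\hat s\overset p\to\sigma_F$, and the quantiles of $H_n$ converge to those of $\Phi$. ∎

Theorems 1–3 establish the table in the Introduction. The exponent $\gamma$ increases in $\beta$ and equals $1/2$ exactly when $\beta^2=\beta+1$, which gives the golden ratio.

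## 6. Concluding Remarks

In our class, not knowing the optimal price has no first-order cost for inference on optimal profit. It does limit bias and coverage accuracy, and we have found the exponents of those limits for every $\beta\ge1$. Because posted pricing is a special case of GF's model, the lower bounds constrain any method intended to cover that whole model.

The coverage bounds concern calibration, and they do not preclude conservative inference. For an efficient procedure that never undercovers, Theorem 2 says by how much it must overcover somewhere.

We have not optimized the logarithmic factors, so we do not decide whether the classical orders are attainable at the golden ratio itself. The procedures of Section 5 require knowledge of $\beta$ and split the sample many times. They establish attainability, and we make no claim about their performance in small samples. Adaptation to unknown smoothness and the corresponding exponents under strictly convex costs are left for future work.

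## Appendix

### Appendix A. Proof of Proposition 1

**Gaussian approximation.** For a bounded function $Q$, set $\Pi(Q):=\sup_{p\in[0,1]}p(1-Q(p))$. This agrees with optimal profit on distribution functions and is 1-Lipschitz in the supremum norm.

Realize the bootstrap distribution as $\hat F_B=\hat F^\dagger\circ\hat F$, where $\hat F^\dagger$ is the empirical distribution of an independent uniform sample of size $n$. By Komlós, Major and Tusnády (1975), a uniform sample can be coupled with a Brownian bridge $B$ so that
$$\mathbb P\big(\|n(\hat F-U)-\sqrt nB\|_\infty>C\log n+y\big)\le Ce^{-y/C}\quad\text{for all }y>0.$$
Write $B(p)=V(p)-pV(1)$ for a Brownian motion $V$. Construct $B^\dagger,V^\dagger$ independently for the second sample.

By Gaussian tail bounds, w.o.p. $|V(1)|\le\log n$ and
$$|B(p)-B(p')|\le(\log n)\sqrt{|p-p'|+1/n}\quad\text{for all }p,p',\tag{4}$$
and the same holds for $V^\dagger,B^\dagger$. In particular, $\|\hat F-U\|_\infty=\tilde O(n^{-1/2})$. Hence, w.o.p. and in the supremum norm,
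$$\hat F=U+B/\sqrt n+\tilde O(1/n),\qquad \hat F_B=U+(B+B^\dagger)/\sqrt n+\tilde O(n^{-3/4}).$$

**Localization.** At price $1/2+u$, the profit associated with $U+B/\sqrt n$ is
$$\tfrac14-u^2-(\tfrac12+u)B(\tfrac12+u)/\sqrt n.$$
Comparing with $u=0$ and using (4), a maximizer satisfies $u^2\le Cn^{-1/2}(\log n)\sqrt{|u|+1/n}$. So $|u|\le w:=n^{-1/3}\log n$ for large $n$. The same is true with $B+B^\dagger$ in place of $B$.

Let $W(u):=V(1/2)-V(1/2+u)$ and $X:=-2B(1/2)$, and define $W^\dagger,X^\dagger$ likewise. Put
$$A:=\max_{|u|\le w}\{2W(u)-4\sqrt n\,u^2\},\qquad A^\dagger:=\max_{|u|\le w}\{2W(u)+2W^\dagger(u)-4\sqrt n\,u^2\}.$$
For $|u|\le w$, we have $-4(1/2+u)B(1/2+u)=X+2W(u)+\tilde O(w)$. Therefore, w.o.p.,
$$4\sqrt n\,\big(\Pi(\hat F)-\tfrac14\big)=X+A+\tilde O(n^{-1/3}),\tag{5}$$
$$4\sqrt n\,\big(\Pi(\hat F_B)-\Pi(\hat F)\big)=X^\dagger+A^\dagger-A+\tilde O(n^{-1/4}).\tag{6}$$

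For a two-sided Brownian motion, $\max_u\{aW(u)-bu^2\}$ has the law of $a^{4/3}b^{-1/3}\max_u\{W(u)-u^2\}$. The last maximum has exponentially decaying tails, and its location exceeds $y$ in absolute value with probability at most $Ce^{-y^3/C}$. Both facts follow from the reflection principle on dyadic intervals. After rescaling, our window has width of order $\log n$. Thus
$$\mathbb EA=2^{2/3}\mu n^{-1/6}+O(1/n),\qquad \mathbb EA^\dagger=2^{4/3}\mu n^{-1/6}+O(1/n).\tag{7}$$
Moreover, $A$ and $A^\dagger$ are $O(n^{-1/6})$ in every $L^q$ and are $\tilde O(n^{-1/6})$ w.o.p.

**Coverage.** Write $X=X_0+\xi$, where $\xi:=-W(w)-W(-w)$. Then $X_0\sim N(0,1-2w)$ is independent of $(W(u))_{|u|\le w}$, while $\mathbb E\xi=0$ and $\mathbb E\xi^2=2w$. If $(\zeta,\xi)$ is independent of $X_0$, conditioning and a second-order Taylor expansion give, uniformly in $x$,
$$\mathbb P(X+\zeta\le x)=\mathbb E\,\Phi\Big(\frac{x-\zeta-\xi}{\sqrt{1-2w}}\Big)=\Phi(x-\mathbb E\zeta)+O(\mathbb E\zeta^2+w).\tag{8}$$

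Let $\bar A:=\mathbb E[A^\dagger\mid S^n,V]$, which depends only on $(W(u))_{|u|\le w}$. By Markov's inequality, w.o.p. the conditional failure probability of (6) is at most $1/n$, and the conditional second moment of $A^\dagger-A$ is $\tilde O(n^{-1/3})$. Apply (8) to $X^\dagger$, conditionally on $(S^n,V)$. W.o.p., the bootstrap distribution function of the left side of (6) is $\Phi(x-\bar A+A)+\tilde O(n^{-1/4})$, so
$$4\sqrt n\,\hat c=z_{1-\alpha}+\bar A-A+\tilde O(n^{-1/4}).$$
By (5), coverage occurs when $X+2A-\bar A\le z_{1-\alpha}$, up to a shift of $\tilde O(n^{-1/4})$ in the threshold. A second use of (8) gives the coverage probability
$$\Phi\big(z_{1-\alpha}-2\,\mathbb EA+\mathbb EA^\dagger\big)+\tilde O(n^{-1/4}).$$
Substituting (7) and expanding $\Phi$ completes the proof. ∎

### Appendix B. Proof of Lemma 1

(i) The function $\Delta_{t,s}$ is supported in $[1/4,3/4]$. For a fixed smooth compactly supported function $\phi$ and $0<b\le1$, we have $\|\phi(\cdot/b)\|_{C^{\beta+1}}\le Cb^{-\beta-1}$. Since $|t|\le ka_1=\delta/(4k)$,
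$$\|\Delta_{t,s}\|_{C^{\beta+1}}\le C\big(|t|h^{-\beta}+|s|+t^2+\varepsilon a_r^{-\beta-1}\big)=O(1/k).$$
Thus $F'_{t,s}=1-(\Delta_{t,s}/p)'$ integrates to one and tends to one in $C^\beta$. The second derivative of the profit curve is $-2+o(1)\le-2\kappa$ everywhere. Hence $F_{t,s}\in\mathcal F_\beta$.

If $\Gamma'(t)=0$, then (3) and concavity show that the optimal price is $1/2+t$ and that $\Pi(F_{t,s})=1/4+s+\Gamma(t)$. At $t=0$, all $r$ cutoffs in $\Gamma$ equal one. At $t=ja_l$ with $1\le|j|\le k$, the cutoffs of index $i\ge l$ vanish, because $|t|\ge a_i$. Those of index $i<l$ equal one, because $|t|\le ka_l\le a_i/2$. In each case all their derivatives vanish, which gives the stated values.

(ii) For complex $t,s$, the function $\phi:=F'_{t,s}-1$ still integrates to zero, so $\int|F'_{t,s}|^2=1+\int|\phi|^2$. By Cauchy–Schwarz,
$$|g(t,s)|\le\Big(1+\int|\phi|^2\Big)^{n/2}.$$
Bounding each term of $\Delta_{t,s}$ and its derivative on its support gives
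$$\int|\phi|^2\le C\big(|t|^2h+|t|^4+|s|^2+\varepsilon^2/a_r\big).$$
Now $nh\delta^2=1$, $\ n\delta^4\le1$, and
$$n\varepsilon^2/a_r\le(a_r/h)^{2\beta+1}\to0.\tag{9}$$
This proves (ii).

(iii) Put $a:=a_l$. By the mean value theorem for finite differences, there is a real $t^*$ with $|t^*|\le ka\le\delta/2$ such that
$$\Big|\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\big(g(ja,s)-y\big)\Big|=a^{2k}\,\big|\partial_t^{2k}g(t^*,s)\big|.$$
By (ii) and (2), $|g(\cdot,s)|\le C$ on the complex disc of radius $\delta$. Cauchy's estimate bounds the right side by
$$Ca^{2k}(2k)!\,(2/\delta)^{2k}\le C(4ka/\delta)^{2k}\le C.$$
The binomial coefficients sum to $4^k$, and $\binom{2k}k\ge4^k/(2\sqrt k)$. Isolating the term $j=0$ gives the claim.

(iv) The profit curves of $F_{0,x/\sqrt n}$ and $U_{n,x}$ differ by $\Gamma$, and both densities eventually exceed $1/2$. Their chi-squared divergence is therefore at most $C\varepsilon^2/a_r$, which is $o(1/n)$ by (9). So the total variation distance between the laws of the two samples tends to zero. ∎

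### Appendix C. Proof of Lemma 2

Write $R(p):=\pi(p,F)$, and let $\hat R$ be the empirical profit curve of a block.

**Preliminaries.** Taking $p=0$ or $p=1$ in (1) gives $\Pi(F)\ge\kappa/4$. Hence $p_F\ge\kappa/4$, $\ 1-F(p_F)\ge\kappa/4$ and $1-p_F\ge\kappa/(4L)$. The first-order condition gives $f(p_F)\ge\kappa/4$. Since $f$ is $L$-Lipschitz, $F(p_F)$ is also bounded away from zero. It follows that $\Pi(F)$, $1-\Pi(F)$ and $\sigma_F$ are bounded away from zero. Also, $\|R\|_{C^{\beta+1}}\le C$.

For $1\le d\le D$, let $c_d(p,b)$ be the coefficient of $u^d$ in the polynomial of degree at most $D$ that interpolates $R(p+u)$ at $u=0,b,\dots,Db$. It equals $b^{-d}$ times a fixed linear combination of the increments $R(p+ib)-R(p)$. Taylor's theorem gives
$$|c_d(p,b)-R^{(d)}(p)/d!|\le Cb^{\beta+1-d}.\tag{10}$$
Replacing $R$ by $\hat R$ gives an unbiased estimator $\hat c_d(p,b)$. An increment of $\hat R$ over a distance $O(b)$ is an average of $m$ independent variables bounded by one, with second moment $O(b)$. Rosenthal's inequality gives, for $b\ge1/m$ and fixed $q\ge2$,
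$$\|\hat c_d(p,b)-c_d(p,b)\|_{L^q}\le Cb^{1/2-d}m^{-1/2}.\tag{11}$$

**Step 1: the pilot.** Consider the grid $\{0,1/n,\dots,1\}$. Bernstein's inequality, a union bound and (10) show that the following hold w.o.p., simultaneously at all grid points where the expressions are defined:
$$(\hat R-R)(p)-(\hat R-R)(p')=\tilde O\big(\sqrt{|p-p'|/n}+1/n\big),\tag{12}$$
$$\hat c_d(p,h)-R^{(d)}(p)/d!=\tilde O(h^{\beta+1-d}).\tag{13}$$
The pilot's empirical distribution is also within $\tilde O(n^{-1/2})$ of $F$ w.o.p. We show that a pilot satisfying these bounds is good.

Let $\tilde p$ maximize $\hat R$ on the grid. Compare it with the grid point nearest $p_F$. By (1) and (12),
$$\kappa(\tilde p-p_F)^2\le\tilde O\big(\sqrt{|\tilde p-p_F|/n}+1/n\big),$$
so $\tilde p-p_F=\tilde O(n^{-1/3})$.

If $\beta=1$, set $\hat p:=\tilde p$. If $\beta>1$, let $\hat p$ minimize $|\hat c_1(p,h)|$ over grid points within $h$ of $\tilde p$. These include the grid point nearest $p_F$, so (13) gives $R'(\hat p)=\tilde O(\delta)$. By (1), $R''(p_F)\le-2\kappa$. Hölder continuity then gives $R''\le-3\kappa/2$ on a neighbourhood of $p_F$ of fixed radius. Thus $\hat p-p_F=\tilde O(\delta)$.

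In either case, let $\hat\sigma^2$ be the pilot's plug-in estimate of $\hat p^2F(\hat p)(1-F(\hat p))$. This proves (i).

If $\beta=1$, take $\hat\rho:=0$. Since $R'$ is Lipschitz, $\Pi(F)-R(\hat p)=\tilde O(\delta^2)$, and the lemma follows. From now on let $\beta>1$ and condition on the pilot.

**Step 2: a polynomial approximation.** Put $c_d:=R^{(d)}(\hat p)/d!$. Let $\bar c_1:=0$, and let $\bar c_d$ be the pilot's $\hat c_d(\hat p,h)$ for $d\ge2$. Then
$$x_d:=c_d-\bar c_d=\tilde O(h^{\beta+1-d}),\qquad d=1,\dots,D.$$
The $\bar c_d$ are bounded, and $c_2,\bar c_2\le-\kappa/2$ for large $n$.

Let $P(u):=\sum_{d=1}^Dc_du^d$. It is strictly concave on a fixed neighbourhood of zero, and
$$|R(\hat p+u)-R(\hat p)-P(u)|\le C|u|^{\beta+1}.$$
On that neighbourhood, both $P$ and $R(\hat p+\cdot)$ are maximized at points of size $\tilde O(\delta)$. The local maximum $P^*$ of $P$ therefore equals $\Pi(F)-R(\hat p)+\tilde O(\delta^{\beta+1})$.

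Let $\Omega(y_2,\dots,y_D)$ be the value of $v+\sum_{d=2}^Dy_dv^d$ at its critical point near $v=-1/(2y_2)$. By the implicit function theorem, $\Omega$ is smooth near the compact segment $\{(y_2,0,\dots,0):-C\le y_2\le-\kappa/2\}$. Substituting $u=c_1v$ gives
$$P^*=x_1^2\,\Omega\big(\bar c_2+x_2,\ x_1(\bar c_3+x_3),\ \dots,\ x_1^{D-2}(\bar c_D+x_D)\big).$$
Expand $\Omega$ to order $D$ around $(\bar c_2,0,\dots,0)$. All increments are $\tilde O(h^{\beta-1})$, so the resulting error in $P^*$ is
$$\tilde O\big(\delta^2h^{(\beta-1)(D+1)}\big)=\tilde O(\delta^{\beta+1}).$$

We obtain a fixed finite collection of monomials in $x_1,\dots,x_D$, with bounded coefficients known from the pilot. Consider one of them, $x_{d_1}\cdots x_{d_\nu}$, and let $d:=\max_id_i$. In addition to one factor $x_d$, it contains at least $d$ factors $x_1$. For $d\le2$ these come from the prefactor $x_1^2$. For $d\ge3$, each $x_d$ brings a further $x_1^{d-2}$. Since $\beta+1-d_i>0$ for every $i$,
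$$E:=\sum_{i=1}^\nu(\beta+1-d_i)\ge(\beta+1-d)+d\beta=\beta+1+d(\beta-1).\tag{14}$$

**Step 3: estimating a monomial.** Let $b_j:=2^{-j}h$ and $J:=\lceil\log_2(h/\delta)\rceil$. Then $2^{-J}$ is within a factor of two of $h^{\beta-1}$, and $b_J\ge\delta/2\ge1/m$ for large $n$. For $1\le e\le D$, define
$$x_{e,0}:=c_e(\hat p,b_0)-\bar c_e,\qquad x_{e,j}:=c_e(\hat p,b_j)-c_e(\hat p,b_{j-1})\quad(j\ge1).$$
By (10), $x_e=\sum_{j\ge0}x_{e,j}$ and, uniformly in $j$,
$$|x_{e,j}|\le\tilde O(h^{\beta+1-e})\,2^{-j(\beta+1-e)}.$$
Let $\hat x^{(i)}_{e,j}$ be the unbiased estimator obtained by using $\hat c_e$ from the $i$-th fresh block. By (11) and $n^{-1/2}=h^{\beta+1/2}$, for $j\le J$,
$$\|\hat x^{(i)}_{e,j}\|_{L^q}\le\tilde O(h^{\beta+1-e})\,2^{j(e-1/2)}.$$

Estimate the monomial by
$$\sum_{j_1+\dots+j_\nu\le J}\ \prod_{i=1}^\nu\hat x^{(i)}_{d_i,j_i}.$$
The factors in each product are independent, so the bias comes only from the omitted terms. By (14), it is at most
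$$\tilde O(h^E)\sum_{j>J}(j+1)^{\nu-1}2^{-j(\beta+1-d)}=\tilde O\big(h^{E+(\beta-1)(\beta+1-d)}\big)=\tilde O\big(h^{\beta(\beta+1)}\big)=\tilde O(\delta^{\beta+1}).$$
Again by independence and (14), the $L^q$ norm of the estimator is at most
$$(J+1)^\nu\,\tilde O(h^E)\,2^{J(d-1/2)}=\tilde O\big(h^{\beta+1+(\beta-1)/2}\big)=\tilde O\big(\sqrt{\delta/n}\big).$$
Let $\hat\rho$ be the sum of these estimators, weighted by the coefficients from Step 2. It satisfies (ii) and (iii). ∎

### Appendix D. Proof of Lemma 3

Condition on a good pilot, and fix an integer $N>\max\{6K,2\}$.

**Step 1: cumulants.** The variable $Z$ is a sum of independent centred terms. There are $n_0$ terms bounded by $Cn^{-1/2}$, which are centred copies of
$$\eta:=\frac{\hat p\,\mathbf 1\{\theta\ge\hat p\}}{\hat\sigma\sqrt{n_0}}.$$
The remaining term is the centred version of $\hat\rho/\hat s$, which is $\tilde O(n^{-1/6})$ in every $L^q$ by Lemma 2(iii).

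Let $\lambda_2:=\operatorname{Var}Z-1$, let $\lambda_l$ be the $l$-th cumulant of $Z$ for $l\ge3$, and put
$$\Lambda(\omega):=\sum_{l=2}^N\lambda_l\frac{(\mathrm i\omega)^l}{l!}.$$
For $|\omega|\le\log n$ and large $n$, the characteristic function of each summand $\xi$ is within $1/2$ of one. The $(N+1)$-th derivative of its logarithm is then at most $C\,\mathbb E|\xi|^{N+1}$ in absolute value. These moments sum to $\tilde O(n^{-N/6})$. Taylor's theorem gives
$$\mathbb Ee^{\mathrm i\omega Z}=\exp\big(-\omega^2/2+\Lambda(\omega)+|\omega|\,\tilde O(n^{-N/6})\big),\qquad|\omega|\le\log n.\tag{15}$$

**Step 2: unbiased estimation of the cumulants.** The $l$-th cumulant of a variable $\xi$ is a fixed linear combination of products $\prod_i\mathbb E\xi^{l_i}$ with $\sum_il_i=l$. Replacing each moment by the corresponding power of an independent copy gives an unbiased estimator, with $L^q$ norm at most $C\|\xi\|_{L^{ql}}^l$. For $l\ge2$, cumulants are unaffected by centring.

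Apply this to copies of $\hat\rho/\hat s$ computed from fresh blocks with the same pilot. It gives estimators of size $\tilde O(n^{-1/3})$ for $2\le l\le N$. For $l\ge3$, apply it also to copies of $\eta$ and multiply by $n_0$, which gives size $O(n^{-1/2})$. Estimate $n_0\operatorname{Var}\eta-1$ using the unbiased sample variance from a fresh block. By Lemma 2(i), this estimator is $\tilde O(n^{-1/2})$ in every $L^q$.

Adding these terms yields unbiased estimators of $\lambda_2,\dots,\lambda_N$ that are $\tilde O(n^{-1/3})$ in every $L^q$. In particular, $\Lambda(\omega)=|\omega|\,\tilde O(n^{-1/3})$ for $|\omega|\le\log n$.

Repeat on fresh blocks to obtain independent unbiased estimators $\hat\Lambda_1,\dots,\hat\Lambda_N$ of the polynomial $\Lambda$. Define real coefficients $\hat a_l$ by
$$\hat M(\omega):=\sum_{j=0}^N\frac{(-1)^j}{j!}\hat\Lambda_1(\omega)\cdots\hat\Lambda_j(\omega)=1+\sum_{l=2}^{N^2}\hat a_l(\mathrm i\omega)^l.$$
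Each $\hat a_l$ is $\tilde O(n^{-1/3})$ in every $L^q$. By independence, for $|\omega|\le\log n$,
$$\mathbb E\hat M(\omega)=\sum_{j=0}^N\frac{(-\Lambda(\omega))^j}{j!}=e^{-\Lambda(\omega)}+|\omega|\,\tilde O(n^{-N/3}).\tag{16}$$

**Step 3: the added noise.** Let $w$ be the probability density proportional to $(y-\sin y)/y^3$. Its characteristic function is $(1-|\omega|)_+^2$, and it lies between two positive multiples of $(1+y^2)^{-1}$.

Take a Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$. Then $w^{(l)}=w*\phi^{(l)}$, so $|w^{(l)}|\le C_lw$ for every $l$.

Put $\tau:=1/\log n$ and $w_\tau(y):=w(y/\tau)/\tau$. Define
$$\hat w:=w_\tau+\sum_{l=2}^{N^2}(-1)^l\hat a_l\,w_\tau^{(l)}.$$
This function integrates to one and has Fourier transform $\hat M(\omega)(1-\tau|\omega|)_+^2$. By Markov's inequality, the event $\mathcal A:=\{\max_l|\hat a_l|\le n^{-1/4}\}$ holds w.o.p. On $\mathcal A$, for large $n$,
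$$\tfrac12w_\tau\le\hat w\le\tfrac32w_\tau,$$
so $\hat w$ is a density. Draw $Y$ from $\hat w$ on $\mathcal A$, and set $Y:=0$ otherwise. Then $Y\overset p\to0$, and $Y$ is independent of $Z$ given the pilot.

**Step 4: the law of the sum.** Let $H_n$ be the distribution function of the convolution of $N(0,1)$ with $w_\tau$. It has all the properties stated in the lemma.

The law of $Y$ differs from the signed measure with density $\mathbb E\hat w$ by at most $\mathbb E[(1+\|\hat w\|_1)\mathbf 1_{\mathcal A^c}]$ in total variation. By Cauchy–Schwarz, this is $O(n^{-K})$.

By (15) and (16), the convolution of that signed measure with the law of $Z$ has Fourier transform
$$(1-\tau|\omega|)_+^2\,\big(e^{-\omega^2/2}+|\omega|\,\tilde O(n^{-N/6})\big).$$
The transform of $H_n$ is $(1-\tau|\omega|)_+^2e^{-\omega^2/2}$. By Fourier inversion, the two distribution functions differ by at most a constant times the integral of the absolute difference of the transforms divided by $|\omega|$. This integral runs over $|\omega|\le\log n$, so it is $\tilde O(n^{-N/6})=O(n^{-K})$. ∎
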